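# Gradient Descent-Ascent Is Mirror Descent Above a Sharp Timescale Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent-ascent with timescale separation (τ-GDA) has a nonsymmetric Jacobian and is usually analyzed as inexact gradient descent. We ask whether it is an exact minimization method in another geometry. In nonconvex-strongly-concave (SC) games with condition number κ, we prove that the discrete τ-GDA iterates are exactly mirror descent iterates once $\tau>\tau_\star=(\kappa+\sqrt{\kappa^2+\kappa})^2$. The objective is explicit, and its local minimizers are the local minmax equilibria. The threshold is sharp, and for generic games we characterize when such a representation exists. If strong concavity is relaxed to the Polyak-Łojasiewicz (PŁ) condition, the representation can fail for every τ. However, for smooth games τ-GDA remains Riemannian gradient descent above the same threshold, even when equilibria are degenerate or non-isolated. As an application, we show that the cost along τ-GDA in nonconvex-SC games is an exponential moving average of a nonincreasing sequence, so it never rises after it has once fallen.

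## 1 Introduction

This paper concerns zero-sum games
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}} f(x,y)$$
in which $f$ may be nonconvex in $x$ and is PŁ or SC in $y$. Fiez et al. [8] analyze τ-GDA in these games with the tools of minimization: a potential function, a classification of stable points, and saddle avoidance. They also observe that the dynamics need not be a gradient flow, because the Jacobian is not symmetric.

That observation concerns the Euclidean metric only. It leaves open whether τ-GDA merely behaves like a minimization method or actually is one. A potential does not settle this, since dynamics with a potential can still spiral. Mirror descent, in particular, requires an identity at every point, which is an overdetermined system of differential equations when $d=d_1+d_2\ge3$. We determine when the two players are jointly running a standard descent method on a common objective.

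### 1.1 Contributions

1) Theorem 1 shows that τ-GDA is exactly mirror descent in nonconvex-SC games when $\tau>\tau_\star$. No small learning rate limit is taken. Proposition 1 shows that this fails for some quadratic game at every $\tau\le\tau_\star$.

2) Theorem 2 is a converse for generic games with $d\ge3$: every mirror descent representation comes from one explicit family. For generic PŁ games, a representation forces strong concavity (Corollary 1).

3) Theorem 3 shows that τ-GDA is Riemannian gradient descent in every smooth nonconvex-PŁ game when $\tau>\tau_\star$, with no assumption on the critical points.

4) Theorem 4 shows that two consecutive cost values form a potential in nonconvex-SC games, even with a constrained maximizing player. Corollaries 2 and 3 transfer a last-iterate rate and Thom's gradient conjecture from minimization to games.

### 1.2 Practical Motivation

**Example 1.** Distributionally robust training uses $f(x,y)=\sum_i y_i\ell_i(x)-\frac\mu2\|y-\bar y\|^2$, with $y$ in the simplex and losses $\ell_i$ having bounded gradients and Hessians. The quantity usually logged is $f$, which one player raises and the other lowers. Theorem 4 shows how to read progress from this log alone.

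**Example 2.** The game $f(x,y)=r(x)+\langle Ax-b,y\rangle-\frac12\|y\|^2$ encodes regularized least squares. A nonconvex penalty $r$ is often chosen so that the regularized problem stays convex. The game is then not convex-concave, but Theorem 1 shows that τ-GDA is mirror descent on a convex function.

### 1.3 Organization

Sections 2 and 3 give related work and definitions. Section 4 states the equivalences, Section 5 their consequences, and Section 6 their limits. Proofs are in the appendix.

## 2 Related Work

**Nonconvex-PŁ and Nonconvex-SC Games.** Lin et al. [15] treat τ-GDA as inexact descent on the value function, and Fiez et al. [8] combine that function with the cost into a potential. Ma et al. [16] show that $f+\frac\beta2\|\nabla_2f\|^2$ has the same local solutions as a nonconvex-SC game and use it for line search. These analyses give descent inequalities, whereas we obtain an identity between algorithms. The separation needed for convergence is studied in [10, 14, 17]. Our threshold concerns the stronger property of being a descent method.

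**Gradient Structures.** Brayton and Moser [4] built a family of functions from a mixed potential and a quadratic form in its gradient. Seung [20] used one of this type as a Lyapunov function for descent-ascent flows. Our function $E$, and the formula for its gradient, belong to the Brayton–Moser family. We single out a member whose associated metric is a positive definite Hessian. Positivity is an overdamping condition in the spirit of Duffin [7]. The conjugate objective is modeled on the dualities of Clarke and Ekeland [6] and Toland [21]. The link between Hessian metrics and mirror descent in dual coordinates is from [18].

A strict Lyapunov function gives a Riemannian gradient structure away from equilibria [1], and Brooks and Maas [5] treat nondegenerate equilibria. Theorem 3 must also handle degenerate ones. Theorem 2 rests on the equation that defines entropies of conservation laws [9], and uses an eigenframe computation of the kind found in [11].

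**Monitoring the Cost.** Fiez et al. [8, Lemma 3] propose the cost itself as a potential because it can be monitored. Their lemma requires an ascent rate of at least $4/\mu$. On $\frac12x^2-\frac\mu2y^2$, such a rate multiplies $|y|$ by at least 3 per step. Theorem 4 provides monitoring at stable learning rates. Two-phase training curves appear in the experiments of [14], and [2] studies the shape of single-player training curves.

## 3 Preliminaries

**Notation.** Write $z=(x,y)$, and let subscripts 1 and 2 denote the players' blocks. Let $H=\nabla^2f$ and $\phi(x)=\max_yf(x,y)$. Set
$$Q=\mathrm{diag}(I_{d_1},-\tau^{-1}I_{d_2}),\qquad q(\xi)=\tfrac12\xi^\top Q\xi,\qquad \|\xi\|_\tau^2=\|\xi_1\|^2+\tau^{-1}\|\xi_2\|^2 .$$
We write $h^*$ for the convex conjugate and $D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$.

**Classes of Games.** A game is *nonconvex-SC* if $\nabla_2^2f\preceq-\mu I$. It is *nonconvex-PŁ* if the maximum defining $\phi$ is always attained and $\|\nabla_2f\|^2\ge2\mu(\phi-f)$. The following is implied by the smoothness assumption of [8].

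**Assumption 1.** *We have $f\in C^2$, $\|\nabla_1^2f\|\le L_1$, $\|\nabla_{12}f\|\le L_1$ and $\|\nabla_2^2f\|\le L_2$, where $L_1>0$ and $L_2\ge\mu$.*

Put
$$\kappa=\frac{L_1}\mu,\qquad \tau_\star=\big(\kappa+\sqrt{\kappa^2+\kappa}\big)^2,\qquad c=\frac{\tau\mu+L_1}2,\qquad m=\frac{\tau-\kappa-2\kappa\sqrt\tau}{\tau+\kappa}.$$
Then $m>0$ exactly when $\tau>\tau_\star$. Also $4\kappa^2<\tau_\star<4\kappa^2+2\kappa$, so for $\kappa\ge1$ our range contains the range $\tau\ge7\kappa^2$ of [8].

**Learning Dynamics.** Let $v=Q^{-1}\nabla f=(\nabla_1f,-\tau\nabla_2f)$, with Jacobian $J_\tau=Q^{-1}H$. The τ-GDA update with learning rate $\gamma>0$ is
$$z_{k+1}=T(z_k):=z_k-\gamma v(z_k),$$
and the τ-GDA flow is $\dot z=-v(z)$. We abbreviate
$$\sigma=\gamma c,\qquad\theta=1-\sigma,\qquad s=1-\gamma\tau L_2 .$$
All three lie in $(0,1)$ when $\tau>\tau_\star$ and $\gamma\tau L_2<1$.

**Equilibrium Notions.** A *local minmax equilibrium* is a pair $(x^*,y^*)$ in which $x^*$ locally minimizes $\phi$ and $y^*$ maximizes $f(x^*,\cdot)$. We call $F\in C^1(\mathbb R^d)$ *faithful* if it has the same critical points as $f$, its local minimizers are exactly the local minmax equilibria, and $\inf F=\inf\phi$.

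**Definition 1 (Descent Notions).** *τ-GDA is* mirror descent *if there are $h,F\in C^2(\mathbb R^d)$ with $\nabla^2h\succ0$ and*
$$\nabla h(T(z))=\nabla h(z)-\gamma\nabla F(z)\quad\text{for all }z.\tag{1}$$
*It is* Riemannian gradient descent *if $v=G^{-1}\nabla W$ for some $W\in C^2(\mathbb R^d)$ and a continuous field $G$ of symmetric positive definite matrices.*

Equation (1) says that $z_{k+1}$ minimizes $\langle\nabla F(z_k),z\rangle+\gamma^{-1}D_h(z,z_k)$.

## 4 Equivalence Analysis

### 4.1 Mirror Descent in Nonconvex-SC Games

Define
$$\psi=q-\frac fc,\qquad E=f-\frac{\|\nabla_1f\|^2-\tau\|\nabla_2f\|^2}{2c},\qquad \hat x(z)=x-\frac{\nabla_1f(z)}c .$$
In $\psi$, the term $q$ supplies convexity in $x$ and the term $-f/c$ supplies convexity in $y$. Above $\tau_\star$ they outweigh the interaction between the players.

**Theorem 1.** *Consider a nonconvex-SC game satisfying Assumption 1, and let $\tau>\tau_\star$. Then $\psi$ is strongly convex. With $\mathcal E(w)=c\,\psi^*(w)-\frac c2w^\top Q^{-1}w$, the following hold.*

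*1) We have $\mathcal E\circ\nabla\psi=E$. For any learning rates $\gamma_k$ and noise $\zeta_k$, the update $z_{k+1}=z_k-\gamma_k(v(z_k)+\zeta_k)$ becomes stochastic mirror descent in the coordinates $w_k=\nabla\psi(z_k)$:*
$$\nabla\psi^*(w_{k+1})=\nabla\psi^*(w_k)-\gamma_k\big(\nabla\mathcal E(w_k)+\zeta_k\big).$$

*2) If $\gamma\tau L_2<1$, then τ-GDA is mirror descent in its original coordinates. Equation (1) holds with the strongly convex function $h=(\psi^*-\gamma\mathcal E)^*$ and with $F=(h-\psi)/\gamma$.*

*3) The functions $E$ and $F$ are faithful.*

*4) At every $z$, the matrix $\nabla^2\mathcal E(\nabla\psi(z))$ has as many negative eigenvalues, and as many zero eigenvalues, as the Schur complement $\mathtt S_1=\nabla_1^2f-\nabla_{12}f(\nabla_2^2f)^{-1}\nabla_{12}^\top f$.*

Since $J_\tau=\nabla^2\mathcal E\,\nabla^2\psi$, part 4 explains the stability classification of [8] in this range of τ. Strict local minmax equilibria are exactly the nondegenerate minima of the hidden objective. The threshold cannot be lowered.

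**Proposition 1.** *Let $0<\tau\le\tau_\star$ and $f=\frac a2x^2+L_1xy-\frac\mu2y^2$ with $a=\min\{L_1,\tau\mu\}$. For every $\gamma$, τ-GDA is neither mirror descent nor Riemannian gradient descent. If $\tau<\tau_\star$, $\gamma\tau L_2<1$ and $z_0\ne0$, then $f(z_k)$ rises and falls infinitely often.*

### 4.2 A Converse for Generic Games

Decoupled games can have many mirror descent representations. The next assumption excludes such degeneracies.

**Assumption 2.** *We have $d\ge3$ and $f\in C^3$, and $J_\tau$ is nowhere a multiple of the identity. On a dense set, $J_\tau$ has $d$ distinct complex eigenvalues, and its eigenvectors satisfy $\nabla^3f[e_i,e_j,e_k]\ne0$ for all distinct $i,j,k$.*

Lemma 3 in Appendix A shows that this assumption is generic, both among all games and among PŁ games with unique best responses. The following theorem needs no concavity or PŁ condition.

**Theorem 2.** *Let $\tau>0$, let Assumption 2 hold, and let $\gamma\sup_z\|J_\tau(z)\|<1$. Then τ-GDA is mirror descent with $h,F\in C^3$ if and only if there is a constant $\lambda$ such that $\lambda Q-H(z)$ is definite for all $z$. In any such representation, $h-\gamma F$ is a multiple of $\lambda q-f$ for one such $\lambda$, plus an affine function.*

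**Corollary 1.** *In the setting of Theorem 2, suppose the game is nonconvex-PŁ, satisfies Assumption 1 and has a local minmax equilibrium, and let $\tau>\tau_\star$. If τ-GDA is mirror descent with $h,F\in C^3$, then the game is nonconvex-SC for some modulus.*

**Remark 1.** One game can fail for all τ and γ at once. The function $g(t)=t^2+3\sin^2t$ is PŁ [12], so $f=\frac12x^2-g(y-x)$ is nonconvex-PŁ. At points where $g''=1/(1+\tau)$, the matrix $J_\tau$ has equal diagonal entries and off-diagonal entries of opposite signs. Its eigenvalues there are not real. Differentiating (1) shows that mirror descent forces real eigenvalues everywhere.

### 4.3 Riemannian Descent in Nonconvex-PŁ Games

The Hessian structure is lost in PŁ games, but a metric survives. By Proposition 1, its threshold is again sharp.

**Theorem 3.** *Consider a nonconvex-PŁ game with $f\in C^\infty$ satisfying Assumption 1, and let $\tau>\tau_\star$. Then τ-GDA is Riemannian gradient descent for a $C^\infty$ metric and a faithful $C^\infty$ function $W$ that equals $E$ near the critical set. If $f$ is real analytic, then near each critical point $v$ is the gradient of $E$ for an analytic metric.*

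We allow $\nabla_2^2f$ to be singular at critical points. This happens, for example, when $f$ ignores a coordinate of $y$.

## 5 Convergence Analysis

### 5.1 The Shape of the Training Curve

In this subsection only, $y$ ranges over a nonempty closed convex set $\mathcal Y$, possibly the whole space. We take $y_0\in\mathcal Y$, project each ascent step onto $\mathcal Y$, and let $\phi=\max_{y\in\mathcal Y}f$. Write $f_k=f(z_k)$.

**Theorem 4.** *Suppose Assumption 1 and $\nabla_2^2f\preceq-\mu I$ hold on $\mathbb R^{d_1}\times\mathcal Y$. Let $\tau>\tau_\star$ and $\gamma\tau L_2<1$, and define*
$$P_k=\frac{f_{k+1}-\theta^2f_k}{1-\theta^2}.$$
*Then for every $k\ge0$,*
$$P_k\ge\inf\phi\qquad\text{and}\qquad P_{k+1}\le P_k-\frac{sm}{2\gamma}\|z_{k+1}-z_k\|_\tau^2 .$$
*In particular, $f_{k+2}-f_{k+1}\le\theta^2(f_{k+1}-f_k)$.*

Thus $f_{k+1}=\theta^2f_k+(1-\theta^2)P_k$ is an exponential moving average of a nonincreasing sequence. While the cost rises, its increments shrink geometrically. Once it falls, it is a potential for the rest of the run. By Proposition 1, this fails below $\tau_\star$.

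### 5.2 Last-Iterate and Directional Convergence

Part 4 of Theorem 1 says that $\mathcal E$ is convex exactly when $\mathtt S_1\succeq0$ everywhere, as in Example 2.

**Corollary 2.** *In the setting of Theorem 1, suppose $\gamma\tau L_2<1$, $\mathtt S_1\succeq0$ everywhere, and a critical point $z^*$ exists. From every initialization, $z_k$ converges to a global minmax equilibrium, and for $k\ge1$,*
$$\phi(\hat x(z_k))-\min\phi\le\frac1{\gamma k}\Big(q(z_0-z^*)+\frac{f(z^*)-f(z_0)}c\Big).$$

Theorem 3 rules out spiraling, including at degenerate equilibria where linearization is inconclusive.

**Corollary 3.** *In the setting of Theorem 3, let $f$ be real analytic. Every nonconstant trajectory of the τ-GDA flow with an accumulation point as $t\to\infty$ converges to a critical point $z^*$. Moreover, $(z(t)-z^*)/\|z(t)-z^*\|$ has a limit.*

## 6 Discussion

Above one explicit timescale separation, τ-GDA is a descent method on a faithful objective throughout both classes of games. The classes are often analyzed together, but their geometry differs: strong concavity gives a Hessian metric, while the PŁ condition in general gives only a Riemannian one.

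We do not claim a better worst-case rate to stationarity. Theorem 2 leaves out $d=2$, the metric in Theorem 3 comes with no uniform bounds, and Corollary 3 concerns the flow. Theorem 4 requires exact gradients and an unconstrained minimizing player.

## References

[1] T. Bárta, R. Chill, E. Fašangová. Every ordinary differential equation with a strict Lyapunov function is a gradient system. *Monatsh. Math.*, 2012.

[2] G. Barzilai, O. Shamir, M. Zamani. Are convex optimization curves convex? Preprint, 2025.

[3] H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.

[4] R. Brayton, J. Moser. A theory of nonlinear networks I. *Quart. Appl. Math.*, 1964.

[5] M. Brooks, J. Maas. Characterisation of gradient flows for a given functional. *Calc. Var. PDE*, 2024.

[6] F. Clarke, I. Ekeland. Hamiltonian trajectories having prescribed minimal period. *Comm. Pure Appl. Math.*, 1980.

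[7] R. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.*, 1955.

[8] T. Fiez, L. Ratliff, E. Mazumdar, E. Faulkner, A. Narang. Global convergence to local minmax equilibrium in classes of nonconvex zero-sum games. *NeurIPS*, 2021.

[9] K. Friedrichs, P. Lax. Systems of conservation equations with a convex extension. *PNAS*, 1971.

[10] J. Ha. Stochastic gradient descent ascent is suboptimal for nonconvex-PŁ min-max games. arXiv:2610.07814, 2026.

[11] H. Jenssen, I. Kogan. Extensions for systems of conservation laws. *Comm. PDE*, 2012.

[12] H. Karimi, J. Nutini, M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. *ECML PKDD*, 2016.

[13] K. Kurdyka, T. Mostowski, A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 2000.

[14] H. Li, F. Farnia, S. Das, A. Jadbabaie. On convergence of gradient descent ascent: a tight local analysis. *ICML*, 2022.

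[15] T. Lin, C. Jin, M. Jordan. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

[16] B. Ma, N. Xiao, J. Zhang. Line-search and adaptive step sizes for nonconvex-strongly-concave minimax optimization. arXiv:2601.10086, 2026.

[17] J.-C. Mourrat. PL conditions do not guarantee convergence of gradient descent-ascent dynamics. arXiv:2602.16517, 2026.

[18] G. Raskutti, S. Mukherjee. The information geometry of mirror descent. *IEEE Trans. Inf. Theory*, 2015.

[19] Q. Rebjock, N. Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.*, 2024.

[20] H. S. Seung. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536, 2019.

[21] J. Toland. Duality in nonconvex optimization. *J. Math. Anal. Appl.*, 1978.

# Appendix

## A Preliminaries

Write $S=\nabla^2\psi=Q-H/c$. Since $E=f-q(v)/c$, differentiation gives
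$$\nabla E=Sv.\tag{2}$$
If $\psi$ is convex on the segment from $z$ to $z+\xi$, then
$$f(z+\xi)\le f(z)+\langle\nabla f(z),\xi\rangle+c\,q(\xi).\tag{3}$$
In a PŁ game, let $\mathrm{dist}$ be the distance from $y$ to $\operatorname{argmax}f(x,\cdot)$. The error bound and quadratic growth properties [12, Theorem 2 and Appendix A] state that
$$\|\nabla_2f\|\ge\mu\,\mathrm{dist},\qquad \phi-f\ge\tfrac\mu2\,\mathrm{dist}^2.\tag{4}$$

**Lemma 1.** *Let $H$ be symmetric with $\|H_{11}\|,\|H_{12}\|\le L_1$ and $-L_2I\preceq H_{22}\preceq-\mu I$. Let $\tau>\tau_\star$ and $S=Q-H/c$. Then*

*(a) $\xi^\top S\xi\ge m\|\xi\|_\tau^2$ for all $\xi$;*

*(b) $\theta S+\sigma SQ^{-1}S\succeq sS$.*

*Proof.* Put $a=\|\xi_1\|$ and $b=\|\xi_2\|/\sqrt\tau$. Then
$$c\,\xi^\top S\xi\ge(c-L_1)a^2-2L_1\sqrt\tau\,ab+(\tau\mu-c)b^2\ge\Big(\frac{\tau\mu-L_1}2-L_1\sqrt\tau\Big)(a^2+b^2),$$
which is (a).

Cauchy–Schwarz for the form $S$ gives $\|(S\xi)_2\|^2\le\|S_{22}\|\,\xi^\top S\xi$. Also $\sigma\tau\|S_{22}\|\le\sigma\tau(L_2/c-1/\tau)=\theta-s$. Hence
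$$\sigma\,\xi^\top SQ^{-1}S\xi\ge-\sigma\tau\|(S\xi)_2\|^2\ge(s-\theta)\,\xi^\top S\xi.\qquad\square$$

The next lemma is a parametric form of the Morse–Bott property of PŁ functions [19].

**Lemma 2.** *In a nonconvex-PŁ game with $f\in C^2$, let $\nabla_2f(z_0)=0$. Choose orthonormal coordinates $y=(n,u)$ along the range and kernel of $\nabla_2^2f(z_0)$. Then $\nabla_n^2f(z_0)\preceq-\mu I$. Near $z_0$, the set $\{\nabla_nf=0\}$ is a graph $n=N(x,u)$, on which $\nabla_uf=0$ and $f=\phi$.*

*Proof.* The point $y_0$ is a maximizer, so each nonzero eigenvalue has the form $-\lambda<0$. Expanding the PŁ inequality along its eigenvector gives $\lambda^2\ge\mu\lambda$. The graph then exists by the implicit function theorem.

Let $r(x,u)=\nabla_uf(x,N(x,u),u)$. Both $r$ and $D_ur$ vanish at $(x_0,u_0)$, so $\|D_ur\|\le\mu/2$ on a ball around that point. By (4), there is a maximizer of $f(x,\cdot)$ within $\|r(x,u)\|/\mu$ of $(N(x,u),u)$. For $(x,u)$ close enough to $(x_0,u_0)$, this maximizer lies on the graph over a point $(x,u')$ of the ball, and $r(x,u')=0$. Thus
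$$\|r(x,u)\|\le\tfrac\mu2\|u-u'\|\le\tfrac12\|r(x,u)\|.$$
So $r=0$, and the PŁ inequality gives $f=\phi$ on the graph. □

Locally $\phi(x)=f(x,N(x,u_0),u_0)$, so $\phi$ is differentiable, and it is smooth when $f$ is. For every best response $y'$ to $x$, the nonnegative function $\phi-f(\cdot,y')$ vanishes at $x$. Hence $\nabla\phi(x)=\nabla_1f(x,y')$. In particular, local minmax equilibria are critical points of $f$.

**Lemma 3.** *Fix $\tau>0$ and $d\ge3$. In the Whitney topology on $C^3(\mathbb R^d)$, Assumption 2 holds on a residual set. The games that are nonconvex-PŁ for some modulus and have unique best responses form an open set.*

*Proof.* The condition $H\in\mathbb RQ$ is closed and has codimension $d(d+1)/2-1>d$. By jet transversality, an open dense set of functions avoids it everywhere.

At a fixed point, the eigenvalue and eigenvector condition is open in the 3-jet. It is also dense. Indeed, the discriminant of $Q^{-1}H$ is a nonzero polynomial in $H$, and for fixed $H$ with simple spectrum each $\nabla^3f[e_i,e_j,e_k]$ is a nonzero linear function of $\nabla^3f$. Small changes of the jet are realized by small compactly supported perturbations. Intersecting over rational points proves the first claim.

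With unique best responses, Lemma 2 has no $u$ coordinates, and the best response $y_*(x)$ is continuous. Choose a continuous $\delta(x)>0$ such that $\nabla_2^2f\preceq-\frac34\mu I$ on the tube $\|y-y_*(x)\|\le\delta(x)$. Add a perturbation whose value, gradient and Hessian are bounded by $\mu\delta^2/5$, $\mu\delta/5$ and $\mu/5$. By (4), the new maximum lies in the tube, where the new game is $\mu/2$-strongly concave. Outside the tube, (4) shows that $\phi-f$ at most doubles and $\|\nabla_2f\|$ at most halves. So the new game is $\mu/8$-PŁ with unique best responses. □

## B Equivalence Analysis

### B.1 Proof of Theorem 1

By Lemma 1(a) and Assumption 1, $S$ is bounded and uniformly positive definite. So $\psi$ is strongly convex, and $\nabla\psi$ is a diffeomorphism with inverse $\nabla\psi^*$. Throughout, let $w=\nabla\psi(z)=Q(z-v(z)/c)$.

**Proof of 1.** We have
$$\nabla\mathcal E(w)=c(z-Q^{-1}w)=v(z).$$
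Together with $z=\nabla\psi^*(w)$, this gives the stated update. Since $\psi^*(w)=\langle w,z\rangle-\psi(z)$,
$$\mathcal E(w)=f(z)+c\big[\langle w,z\rangle-q(z)-q(Q^{-1}w)\big]=f(z)-c\,q(z-Q^{-1}w)=E(z).$$

**Proof of 2.** Let $\Psi=\psi^*-\gamma\mathcal E$. By part 1, $\nabla\Psi(w)=T(z)$. By Lemma 1(b),
$$\nabla^2\Psi(w)=\theta S^{-1}+\sigma Q^{-1}\succeq sS^{-1}.$$
So $\nabla^2\Psi$ is bounded and uniformly positive definite, and the same holds for the Hessian of $h=\Psi^*$. Inverting $\nabla\Psi(w)=T(z)$ gives
$$\nabla h(T(z))=w=\nabla\psi(z)=\nabla h(z)-\gamma\nabla F(z).$$

**Proof of 3.** By (2), $E$ and $f$ have the same critical points, and $E=f=\phi$ at those points. In (3), take $\xi_1=-\nabla_1f/c$ and maximize both sides over $\xi_2$. This gives the first of the inequalities
$$\phi(\hat x(z))\le E(z),\qquad E(x,y_*(x))\le\phi(x).\tag{5}$$
The second holds because $\nabla_2f$ vanishes at the best response $y_*(x)$. Hence $\inf E=\inf\phi$.

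The maps $\hat x$ and $y_*$ are continuous, and at a critical point $\hat x(z^*)=x^*$ and $y_*(x^*)=y^*$. So (5) shows that $z^*$ locally minimizes $E$ if and only if $x^*$ locally minimizes $\phi$. Thus $E$ is faithful.

For $F$, note that $\gamma E(z)=\psi^*(w)-\Psi(w)$. The Fenchel–Young inequality gives
$$h(z)\ge\langle w,z\rangle-\Psi(w)=\psi(z)+\gamma E(z),$$
$$h(T(z))=\langle w,T(z)\rangle-\Psi(w)\le\psi(T(z))+\gamma E(z).$$
That is, $F\circ T\le E\le F$. By (1), the critical points of $F$ are the fixed points of $T$, and there $F=E$. Since $T$ is continuous, $F$ and $E$ have the same local minimizers and the same infimum.

**Proof of 4.** The two Schur complements of
$$\begin{bmatrix}S^{-1}&I\\ I&Q\end{bmatrix}$$
are $Q-S=H/c$ and $S^{-1}-Q^{-1}=\nabla^2\mathcal E/c$. So $\mathrm{diag}(S^{-1},H)$ and $\mathrm{diag}(Q,\nabla^2\mathcal E)$ have equal inertia. Now $H$ is congruent to $\mathrm{diag}(\mathtt S_1,\nabla_2^2f)$. Both $Q$ and $\nabla_2^2f$ are invertible with $d_2$ negative eigenvalues, and $S\succ0$. Counting negative and zero eigenvalues finishes the proof. □

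### B.2 Proof of Proposition 1

Here
$$J_\tau=\begin{bmatrix}a&L_1\\-\tau L_1&\tau\mu\end{bmatrix}$$
has discriminant $(\tau\mu-a)^2-4\tau L_1^2$. This is negative for $\tau<\tau_\star$ and zero at $\tau_\star$. As $J_\tau$ is not scalar, it is not diagonalizable over $\mathbb R$. Differentiating either identity of Definition 1 at the origin gives a matrix $M\succ0$ with $MJ_\tau$ symmetric. That would make $J_\tau$ diagonalizable over $\mathbb R$, a contradiction.

For $\tau<\tau_\star$, write $z_k=\omega^ke+\bar\omega^k\bar e$, where $e$ is an eigenvector of $I-\gamma J_\tau$ with non-real eigenvalue $\omega$. The real number $\bar e^\top He$ is a non-real multiple of the real number $\bar e^\top Qe$, so both vanish. Since $H$ is invertible, $e^\top He\ne0$. Therefore
$$f(z_{k+1})-f(z_k)=\mathrm{Re}\big((\omega^2-1)\,\omega^{2k}\,e^\top He\big).$$
We have $\mathrm{Re}\,\omega=1-\gamma(a+\tau\mu)/2>0$, so $\omega^2\notin\mathbb R$. Hence this sequence takes both signs infinitely often. □

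### B.3 Proof of Theorem 2

The learning rate condition makes $T$ a $C^2$ diffeomorphism and makes every real eigenvalue of $DT=I-\gamma J_\tau$ positive.

**Sufficiency.** Choose the sign in $\chi=\pm(\lambda q-f)$ so that $\nabla^2\chi\succ0$. The matrix $\nabla^2\chi\,J_\tau=\pm(\lambda H-HQ^{-1}H)$ is symmetric. So $DT$ is self-adjoint for the inner product $\nabla^2\chi$ and has positive eigenvalues. Hence $\nabla^2\chi\,(DT)^{-1}$ is symmetric positive definite. It is the Jacobian of $\nabla\chi\circ T^{-1}$, so this map equals $\nabla h$ for some $h\in C^3$ with $\nabla^2h\succ0$. Then (1) holds with $F=(h-\chi)/\gamma$.

**Necessity.** Let $\chi=h-\gamma F$ and $\Sigma=\nabla^2\chi$. Differentiating (1) gives $\Sigma=\nabla^2h(T(z))\,DT$. Since $\Sigma$ is symmetric, $DT$ is self-adjoint for $\nabla^2h(T(z))$. Its eigenvalues are therefore real and positive, and $\Sigma\succ0$. Moreover $\Sigma\,DT=DT^\top\nabla^2h(T(z))\,DT$ is symmetric, so
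$$\Sigma Q^{-1}H=HQ^{-1}\Sigma\quad\text{everywhere}.\tag{6}$$

Fix a point of the dense set in Assumption 2, with real eigenpairs $J_\tau e_i=\lambda_ie_i$. By (6), $Q^{-1}\Sigma$ commutes with $J_\tau$, so $Q^{-1}\Sigma e_i=\rho_ie_i$ for some $\rho_i$. Write $f_{ijk}$ and $\chi_{ijk}$ for third derivatives in this basis. Differentiate (6) along $e_k$, then multiply by $e_i^\top$ on the left and $e_j$ on the right. The result is
$$(\rho_i-\rho_j)f_{ijk}=(\lambda_i-\lambda_j)\chi_{ijk}.$$
For distinct $i,j,k$, the slope $(\rho_i-\rho_j)/(\lambda_i-\lambda_j)$ thus equals $\chi_{ijk}/f_{ijk}$, which is symmetric in the three indices. So all the points $(\lambda_i,\rho_i)$ lie on one line. This means $\Sigma\in\mathrm{span}\{Q,H\}$.

The matrices $Q$ and $H$ are linearly independent everywhere. By density and continuity, $\Sigma=\alpha Q+\beta H$ on $\mathbb R^d$ for $C^1$ functions $\alpha$ and $\beta$. At a point of the dense set, differentiation gives
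$$\chi_{ijk}-\beta f_{ijk}=(\partial_{e_k}\alpha+\lambda_j\partial_{e_k}\beta)\;e_i^\top Qe_j .$$
The left side is symmetric in its indices. Since $J_\tau$ is self-adjoint for the nondegenerate form $Q$ and has simple spectrum, $e_i^\top Qe_j$ is nonzero exactly when $i=j$. Comparing the triples $(i,i,k)$ and $(i,k,i)$ gives
$$\partial_{e_k}\alpha+\lambda_i\partial_{e_k}\beta=0\quad\text{for all }i\ne k.$$
As $d\ge3$, there are two such $i$, with distinct $\lambda_i$. So $\nabla\alpha$ and $\nabla\beta$ vanish on a dense set, and $\alpha$ and $\beta$ are constant.

Finally, $\beta\neq0$ because $Q$ is indefinite. With $\lambda=-\alpha/\beta$ we get $\Sigma=-\beta(\lambda Q-H)$, which proves both claims. □

### B.4 Proof of Corollary 1

Take $\lambda$ from Theorem 2. At a local minmax equilibrium, put $A=\nabla_1^2f$, $B=\nabla_{12}f$ and $C=-\nabla_2^2f$. If $C=0$, Lemma 2 makes $f$ independent of $y$ on an open set. There $J_\tau$ has an eigenvector that annihilates $\nabla^3f$, contrary to Assumption 2. So $C$ has an eigenvalue of at least $\mu$.

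If $\lambda Q-H\prec0$, the diagonal blocks give $\tau\mu<\lambda<L_1$, which is impossible. Hence $\lambda Q-H\succ0$, and so $\nabla_2^2f\prec-(\lambda/\tau)I$ everywhere.

It remains to show that $\lambda>0$. Take $\xi=(\xi_1,C^+B^\top\xi_1)$ with $\xi_1\ne0$, where $C^+$ is the pseudoinverse. By Lemma 2, $\|C^+B^\top\|\le\kappa$ and $\nabla^2\phi=A+BC^+B^\top$ at the equilibrium. Thus
$$\lambda\,\xi^\top Q\xi>\xi^\top H\xi=\xi_1^\top\nabla^2\phi\,\xi_1\ge0,\qquad \xi^\top Q\xi\ge(1-\kappa^2/\tau)\|\xi_1\|^2>0 .\qquad\square$$

### B.5 Proof of Theorem 3

Let $\mathcal C$ be the critical set. We use $E$ near $\mathcal C$, use a potential of the form in [8] elsewhere, and interpolate slowly along the flow.

**A metric near each critical point.** Fix $z_0\in\mathcal C$ and use the coordinates of Lemma 2. The functions $(x,v_n,u)$ are local coordinates, and $v_u$ vanishes where $v_n$ does. Hadamard's lemma gives $v_u=K(z)v_n$ with $K$ smooth, and analytic if $f$ is. Differentiating in $n$ at $z_0$ gives $K(z_0)=0$.

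Define $R(z)\xi=\xi_u-K(z)\xi_n$, so that $Rv=0$. The kernel of $R(z_0)$ is $\{\xi_u=0\}$. On this kernel, Lemma 1(a) applied to the $(x,n)$ block gives $\xi^\top S(z_0)\xi\ge m\|\xi\|_\tau^2$. Hence, for a large constant $\Lambda$, the matrix $G_0=S+\Lambda R^\top R$ satisfies
$$\xi^\top G_0\xi\ge\tfrac m2\|\xi\|_\tau^2,\qquad G_0v=Sv=\nabla E\tag{7}$$
on a neighborhood of $z_0$. This proves the analytic statement.

On a ball around $z_0$, the function $\psi$ is convex in $(x,n)$. For $z$ in a smaller ball, apply (3) between $z$ and $(\hat x(z),N(\hat x(z),u),u)$ to obtain $\phi(\hat x(z))\le E(z)$. Taking the union over $z_0$, we get an open set $U\supset\mathcal C$ on which
$$\langle\nabla E,v\rangle\ge\tfrac m2\|v\|_\tau^2,\qquad E\ge\phi\circ\hat x .\tag{8}$$

**A global potential.** Let $\Phi=2\phi-f$, and note that $\|v\|_\tau^2=\|\nabla_1f\|^2+\tau\|\nabla_2f\|^2$. By (4), $\|\nabla\phi-\nabla_1f\|\le\kappa\|\nabla_2f\|$. Since $\sqrt\tau>2\kappa$ and $m<1$,
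$$\langle\nabla\Phi,v\rangle=\|v\|_\tau^2+2\langle\nabla\phi-\nabla_1f,\nabla_1f\rangle\ge\Big(1-\frac\kappa{\sqrt\tau}\Big)\|v\|_\tau^2\ge\frac m2\|v\|_\tau^2 .\tag{9}$$
The PŁ inequality and $2c>\tau\mu$ give
$$|E-\Phi|\le\frac{\|v\|_\tau^2}{2c}+\frac{\|\nabla_2f\|^2}\mu\le\frac2{\tau\mu}\|v\|_\tau^2 .\tag{10}$$

**Interpolation.** Let $\varphi_t$ be the τ-GDA flow, which is complete because $v$ is Lipschitz. Put $t_0=8/(m\tau\mu)$. The set
$$U'=\{z:\varphi_{-t}(z)\in U\text{ for all }t\in[0,t_0]\}$$
is open and contains the closed set $\mathcal C$. Choose a smooth $\eta_0:\mathbb R^d\to[0,1]$ that equals 1 near $\mathcal C$ and has support in $U'$. Define
$$\eta=\frac1{t_0}\int_0^{t_0}\eta_0\circ\varphi_t\,dt,\qquad W=\eta E+(1-\eta)\Phi .$$
Then $\eta=1$ near $\mathcal C$ and $\eta=0$ outside $U$. Also
$$|\langle\nabla\eta,v\rangle|=\frac{|\eta_0\circ\varphi_{t_0}-\eta_0|}{t_0}\le\frac1{t_0}.$$
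By (8)–(10),
$$\langle\nabla W,v\rangle\ge\Big(\frac m2-\frac2{\tau\mu t_0}\Big)\|v\|_\tau^2=\frac m4\|v\|_\tau^2 .\tag{11}$$

**A global metric.** Outside $\mathcal C$, we follow the idea of [1] and set
$$G_1=\frac{\nabla W\nabla W^\top}{\langle\nabla W,v\rangle}+I-\frac{vv^\top}{\|v\|^2}.$$
By (11), $G_1$ is smooth and positive definite, and $G_1v=\nabla W$. Near each point of $\mathcal C$ we have $W=E$, so the matrix $G_0$ of (7) has the same properties. These properties are preserved by convex combinations. A smooth partition of unity therefore gives $G$ on $\mathbb R^d$.

**Faithfulness.** Since $Gv=\nabla W$, the critical set of $W$ is $\mathcal C$. Near a critical point, $W=E$ and (5) holds with the best response $(N(x,u_0),u_0)$ in place of $y_*(x)$. The argument of B.1 then identifies the local minimizers. Finally, $\Phi\ge\phi$ and (8) give $W\ge\inf\phi$, while $W\le\phi$ at every best response. □

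## C Convergence Analysis

### C.1 Proof of Theorem 4

Fix $k$ and put $\Delta=z_{k+1}-z_k$. Let $\bar S$ be the average of $S$ over the segment from $z_k$ to $z_{k+1}$, and let $b=\Delta^\top\bar S\Delta$. The segment is feasible, so Lemma 1 applies to $\bar S$. In particular, $b\ge m\|\Delta\|_\tau^2$.

Write $y_k+\gamma\tau\nabla_2f(z_k)=y_{k+1}+\gamma\tau\nu_2$, where $\nu_2$ lies in the normal cone of $\mathcal Y$ at $y_{k+1}$. With $\nu=(0,\nu_2)$, the update reads $Q\Delta=-\gamma(\nabla f(z_k)-\nu)$. Define
$$p=-\gamma Q^{-1}\big(\nabla f(z_{k+1})-\nu\big)=\theta\Delta+\sigma Q^{-1}\bar S\Delta,\qquad M=f_{k+1}-\frac{q(p)}{\gamma\sigma}.$$
The second expression for $p$ uses $\nabla f(z_{k+1})-\nabla f(z_k)=c(Q-\bar S)\Delta$. Without constraints, $M=E(z_{k+1})$. The theorem follows from
$$\max\{\inf\phi,\;P_{k+1}\}\le M\le P_k-\frac{sb}{2\gamma}.\tag{12}$$
We use $1-\theta^2=\sigma(1+\theta)$ throughout.

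**Upper bound on $M$.** We have $\langle\nu,\Delta\rangle\ge0$, and convexity of $\psi$ gives $D_\psi(z_{k+1},z_k)\le b$. Since $f=c(q-\psi)$,
$$\gamma(f_{k+1}-f_k)=\gamma\langle\nabla f(z_k),\Delta\rangle+\sigma q(\Delta)-\sigma D_\psi(z_{k+1},z_k)\ge-(1+\theta)q(\Delta)-\sigma b .$$
By Lemma 1(b),
$$q(p)=\theta^2q(\Delta)+\theta\sigma b+\tfrac{\sigma^2}2\Delta^\top\bar SQ^{-1}\bar S\Delta\ge\theta^2q(\Delta)+\tfrac\sigma2(\theta+s)b .$$
Multiply the first inequality by $\theta^2$ and the second by $1+\theta$, and add. The terms in $q(\Delta)$ cancel, leaving
$$\theta^2\gamma(f_{k+1}-f_k)+(1+\theta)q(p)\ge\sigma b\Big(\frac{(1+\theta)(\theta+s)}2-\theta^2\Big)\ge\frac{\sigma(1+\theta)sb}2 .$$
The left side equals $\gamma\sigma(1+\theta)(P_k-M)$. This proves the right inequality in (12).

**Lower bounds on $M$.** If $z_{k+1}+\xi$ is feasible, then $\langle\nu,\xi\rangle\le0$. So (3) gives
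$$\gamma\big(f(z_{k+1}+\xi)-f_{k+1}\big)\le-\langle p_1,\xi_1\rangle+\tfrac\sigma2\|\xi_1\|^2+\tfrac1\tau\Big(\langle p_2,\xi_2\rangle-\tfrac\sigma2\|\xi_2\|^2\Big).\tag{13}$$
For $\xi_1=p_1/\sigma$ and any $\xi_2$, the right side is at most $-q(p)/\sigma$. Hence $\phi(x_{k+1}+p_1/\sigma)\le M$.

Next take $\xi=z_{k+2}-z_{k+1}$, so that $\xi_1=p_1$. The points $y_{k+2}$ and $y_{k+1}$ are the projections of $y_{k+1}+\gamma\tau\nabla_2f(z_{k+1})$ and $y_{k+1}+\gamma\tau\nu_2$. Projection is nonexpansive, so $\|\xi_2\|\le\|p_2\|$. The function $t\mapsto\|p_2\|t-\sigma t^2/2$ increases on $[0,\|p_2\|]$ because $\sigma<1$. Thus (13) gives
$$\gamma(f_{k+2}-f_{k+1})\le-(1+\theta)q(p).$$
This is $P_{k+1}\le M$, which completes (12). □

### C.2 Proof of Corollary 2

By part 4 of Theorem 1, $\mathcal E$ is convex, so $w^*=\nabla\psi(z^*)$ minimizes it. By B.1, $\psi^*-\gamma\mathcal E$ is also convex. Under these two conditions, mirror descent satisfies the three-point inequality [3]
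$$\gamma\big(\mathcal E(w_{k+1})-\mathcal E(w)\big)\le D_{\psi^*}(w,w_k)-D_{\psi^*}(w,w_{k+1})\quad\text{for all }w.$$
Taking $w=w_k$ shows that $\mathcal E(w_k)$ is nonincreasing. Taking $w=w^*$ and summing gives
$$\gamma k\big(E(z_k)-\min\phi\big)\le D_{\psi^*}(w^*,w_0)=D_\psi(z_0,z^*)=q(z_0-z^*)+\frac{f(z^*)-f(z_0)}c .$$
The rate now follows from (5).

The same inequality shows that $D_\psi(z_k,\bar z)$ is nonincreasing for every minimizer $\bar z$ of $E$. This divergence is comparable to $\|z_k-\bar z\|^2$, so the iterates are bounded. Any cluster point minimizes $E$, and taking it as $\bar z$ proves convergence. □

### C.3 Proof of Corollary 3

Let $z^*$ be an accumulation point. By (11), $W(z(t))$ decreases to $W(z^*)$, and $z^*\in\mathcal C$ by LaSalle's principle. Near $z^*$, Theorem 3 makes the flow the negative gradient flow of the analytic function $W=E$ for an analytic metric.

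Łojasiewicz's theorem states that a trajectory of such a flow that accumulates at $z^*$, with values decreasing to the value at $z^*$, converges to $z^*$ (see [13, Section 1]). The gradient conjecture, proved for analytic Riemannian metrics in [13, Section 9], states that the unit secants of a convergent trajectory have a limit. □
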